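# Inexact Bregman iteration outperforms optimally tuned anisotropic total variation in Poisson deblurring of block images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments indicate that the Bregman iteration with an overestimated parameter can restore an image better than variational regularization with the best parameter. We prove that the gain can be a power of the image size. We consider $n\times n$ images made of a bounded number of large axis-parallel blocks with fixed minimal contrast, a fixed finitely supported blur, and Poisson data with of order $\rho\le1$ photons per pixel. The reconstruction uses the Kullback–Leibler fidelity, anisotropic total variation and bounds $0<a\le x\le b$.

If $\rho\ge C(\log n)^{12}/n$, two inexact Bregman steps with an explicit parameter attain the minimax squared error $1/\rho$ up to logarithms, even when the blur is singular. Every larger parameter gives the same rate, at an explicit iteration, if $b<2a$ or the fidelity is shifted by a constant. Otherwise the loss is at most a factor $(n\rho)^{(1-a/b)/2}$. For nonconstant images bounded away from $a$, the variational solution is polynomially worse than all these iterates, whatever its parameter. For the same images, no iterate of the exact scheme is consistent when $\rho\le c/n$.

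**Keywords.** Inexact Bregman iteration, Total variation, Deblurring, Poisson noise, Contrast enhancement, Minimax rate.

## 1. Introduction

A standard way to recover an object $x^*$ from blurred photon counts $g$ is to solve

$$\min_x\ f_0(x)+\beta f_1(x),\tag{1}$$

where $f_0$ is the Kullback–Leibler (KL) divergence between $g$ and the blurred image $Hx$, and $f_1$ is the total variation (TV) [1] together with the constraints. A large $\beta$ reduces the contrast, while a small one leaves noise in the solution. To restore the contrast, Osher et al. [2] proposed the Bregman iteration

$$x_k\in\operatorname{argmin}_x\ f_0(x)+\beta\big(f_1(x)-\langle p_{k-1},x\rangle\big),\qquad p_k=p_{k-1}-\beta^{-1}f_0'(x_k),\qquad p_0=0,\tag{2}$$

which Brune et al. [3] applied to Poisson data.

Benfenati and Ruggiero [4] showed that the subproblems may be solved inexactly, with $p_k$ an $\epsilon$-subgradient supplied by the inner solver. In several of their tests, a few steps with ten times the optimal $\beta$ give a smaller error than (1) with the optimal $\beta$. In their one-dimensional example, the second iterate equals the mean of the data on each block. These observations raise two questions. Does the iteration have a better *rate* than the best solution of (1)? If so, does the advantage survive blur, low counts, inexact solves and an arbitrary overestimation of $\beta$?

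The general error estimates for (2) under a source condition give the same rates as for (1) [5, 6]. Higher rates are known under higher-order source conditions [7]. Recovery without loss of contrast has been proved for nonlinear singular vectors [8] and for $\ell_1$ regularization under an irrepresentable condition [9], and related debiasing methods are studied in [10].

The closest statistical results concern Gaussian denoising by anisotropic TV [11, 12, 13]. For block images, Chatterjee and Goswami [12] proved that the ideally tuned constrained estimator has total squared error at most $\sqrt n$, up to logarithms. They showed that this is sharp for a two-block image in the small-noise limit. Zhang [13] gives upper and lower risk bounds for the penalized estimator on rectangular partitions. A nearly parametric denoising rate is available with a different penalty, based on mixed differences [14]. Holler and Wirth [15] study the recovery of block images from low-frequency data.

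We answer both questions for the block images of Definition 1, with anisotropic TV, bounds $0<a\le x\le b$, a fixed finitely supported point spread function (PSF), and $n$ large. Let $\rho\le1$ be the exposure, and suppose that $\rho\ge C(\log n)^{12}/n$. Up to logarithms, the total squared errors are as follows.

| Method | Squared error |
|---|---|
| Minimax rate | $1/\rho$ |
| Two inexact Bregman steps, $\beta=2(\log n)^6\sqrt{n/\rho}$ | at most $1/\rho$ |
| Any larger $\beta$, if $b<2a$ or the fidelity is shifted | at most $1/\rho$ |
| Any larger $\beta$, in the remaining case | at most $(n\rho)^{(1-a/b)/2}/\rho$ |
| Problem (1), best $\beta$ for the given data | at least $\max\{\sqrt{n\rho},1/\rho\}/\rho$ |

The stopping index is explicit and does not depend on $x^*$. The last line holds for every nonconstant block image bounded away from $a$. For these images we also prove that the exact iteration fails when $\rho\le c/n$. The transition from inconsistency to near optimality therefore occurs at about one photon per image row. To our knowledge, no separation in rate between (1) and (2) was known for TV deblurring.

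With blur, the problem does not decouple over level sets. We therefore compare the iterates with those obtained without blur and noise. The latter are constant on the blocks, as is known for anisotropic TV denoising [16, 17], and have piecewise affine dual fields of the kind used in [18]. These fields force the error to be nearly monotone on a bounded number of rectangles. Monotone matrices have polylogarithmic complexity [19], and we prove a form of this fact for nearly monotone images and low counts. We also show that every PSF of the above type is stably invertible on such images.

Section 2 describes the scheme and the comparison sequence. Section 3 contains the estimates for blur and noise. The upper bound is proved in Section 4 and the lower bounds in Section 5.

## 2. The iterative procedure

### 2.1. The problem and the inexact scheme

Images are functions on $\Omega=(\mathbb Z/n\mathbb Z)^2$, and their products and quotients are taken pixelwise. The Euclidean norm $\|\cdot\|$ is not normalized. We write $u(S)=\sum_{i\in S}u(i)$ and $L=\log n$. The forward differences $\nabla=(\nabla_1,\nabla_2)$ are indexed by *links*, that is, pairs of adjacent pixels. The anisotropic TV is $J(x)=\|\nabla x\|_1$.

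The blur is $Hx=h*x$, where $h\ge0$, $\sum h=1$, and $h$ is supported in $[-R,R]^2$ for an integer $R\ge1$. The matrix $H$ may be singular. Fix $0<a<b$ and let $\mathcal K=[a,b]^\Omega$. Since $H$ preserves constants, a constant background can be regarded as part of the object.

**Definition 1.** Fix $\ell,\gamma>0$. Divide each coordinate circle into two or more arcs of length at least $\ell n$, and call the products of these arcs *cells*. An image $x^*\in\mathcal K$ is a *block image* if, for some such division, it is constant on each cell and its values on adjacent cells either coincide or differ by at least $\gamma$.

The cells are unknown to the algorithm. Throughout, $c$ and $C$ denote positive constants depending only on $a,b,\ell,\gamma,h$, and $n$ is sufficiently large in terms of the same quantities.

Let $x^*$ be a block image, $m=Hx^*$ and $0<\rho\le1$. The counts $\rho g(i)$ are independent Poisson variables with means $\rho m(i)$. Set

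$$\zeta=g-m,\qquad f_0(x)=\sum_\Omega\big(Hx-g\log Hx\big),\qquad f_1=J+i_{\mathcal K},$$

where $i_{\mathcal K}$ is the indicator function of convex analysis.

For $x\in\mathcal K$, define the gap

$$G(x,p)=f_1(x)+f_1^*(p)-\langle p,x\rangle\ge0 .$$

Then $p\in\partial_\epsilon f_1(x)$ if and only if $G(x,p)\le\epsilon$.

Put $\tau=1/\beta$ and $t_k=k\tau$. The inexact scheme of [4] starts from a constant $x_0\in\mathcal K$ and $p_0=0$, and produces

$$x_k\in\mathcal K,\qquad p_k\in\partial_{\epsilon_k}f_1(x_k),\qquad p_k=p_{k-1}-\tau f_0'(x_k)+\eta_k .\tag{3}$$

We require the inner accuracy

$$\sum_{k\ge1}k\delta_k\le(n\rho)^{-1/2},\qquad\text{where }\delta_k=\epsilon_k+n\|\eta_k\|,\quad\delta_0=0.\tag{4}$$

The exact scheme (2) corresponds to $\delta_k=0$.

The definition of $f_1^*$ gives $f_1^*(p_k)-f_1^*(p_{k-1})\le\langle p_k-p_{k-1},x_k\rangle+\epsilon_k$. Since $\mathcal K$ has diameter $(b-a)n$, it follows that

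$$G(x,p_k)-G(x,p_{k-1})\le\tau\langle f_0'(x_k),x-x_k\rangle+C\delta_k\qquad(x\in\mathcal K).\tag{5}$$

Likewise, the convexity of $f_0$ and the inequality $\langle p_k-p_{k-1},x_k-x_{k-1}\rangle\ge-\epsilon_k-\epsilon_{k-1}$ give

$$\tau\big(f_0(x_k)-f_0(x_{k-1})\big)\le C(\delta_k+\delta_{k-1}).\tag{6}$$

The next lemma reflects the invariance of TV subgradients under increasing changes of gray scale. This invariance was used for KL denoising in [20].

**Lemma 1.** *Let $\varphi(s)=s$ or $\varphi(s)=-b^2/s$. If $x,\bar x\in\mathcal K$ and $G(\bar x,\bar p)=0$, then for every $p$*

$$G(\bar x,p)+G(x,\bar p)\le\langle p-\bar p,\varphi(x)-\varphi(\bar x)\rangle+(b/a)^2G(x,p).\tag{7}$$

*Proof.* By the minimax theorem, $p=\nabla^Tz+\nu$ with $\|z\|_\infty\le1$ and $f_1^*(p)=\max_{y\in\mathcal K}\langle\nu,y\rangle$. Hence

$$G(x,p)=\sum_{\rm links}\big(|\nabla x|-z\nabla x\big)+\sum_\Omega\big(\nu_+(b-x)+\nu_-(x-a)\big).$$

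Define $G_\varphi(x,p)$ by replacing $x,a,b$ with $\varphi(x),\varphi(a),\varphi(b)$ in this formula. Since $1\le\varphi'\le(b/a)^2$ on $[a,b]$, a termwise comparison gives $G\le G_\varphi\le(b/a)^2G$.

Moreover, $G_\varphi(x,p)$ equals $J(\varphi(x))-\langle p,\varphi(x)\rangle$ plus a term independent of $x$. The inner product in (7) therefore equals

$$G_\varphi(\bar x,p)+G_\varphi(x,\bar p)-G_\varphi(x,p)-G_\varphi(\bar x,\bar p),$$

and (7) follows. □

### 2.2. The procedure without blur and noise

Cut each arc into two halves, as equally as possible. This divides each cell into four *quadrants*. An *orientation* $\sigma$ assigns a pair of signs $(\sigma_1,\sigma_2)$ to each quadrant. We measure the failure of $u$ to be monotone in these directions by

$$M^\sigma(u)=\sum(\sigma_1\nabla_1u)_-+\sum(\sigma_2\nabla_2u)_- ,$$

where the sums run over links contained in a quadrant. The functional $M^\sigma$ is sublinear, and it is unchanged by adding an image that is constant on quadrants.

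**Lemma 2.** *There are a constant $C_0\ge1$ and images $\bar x_k\in\mathcal K$ and $\bar p_k$, constant on cells, such that $\bar p_0=0$ and, for $k\ge1$,*

$$\bar p_k=\bar p_{k-1}+\tau(x^*/\bar x_k-1),\qquad\|\bar p_k\|_\infty\le C/n.\tag{8}$$

*They have the following properties.*

*(a) $G(x,\bar p_k)=J(x)-\langle\bar p_k,x\rangle$ on $\mathcal K$, and $G(\bar x_k,\bar p_k)=0$.*

*(b) $\bar x_k=x^*$ for $k>k_0:=\lceil C_0\beta/n\rceil$.*

*(c) The positive integers split into at most $C$ intervals, on each of which a single orientation satisfies $M^\sigma(x)\le4G(x,\bar p_k)$ for all $x\in\mathcal K$.*

*Proof.* Let $\mathcal V$ be the space of images that are constant on cells. Define a set $\mathcal Z$ of fields as follows. Assign one number in $[-1,1]$ to all the links crossing a given cell side, and interpolate affinely between opposite sides inside each cell.

The set $\nabla^T\mathcal Z$ is a compact convex subset of $\mathcal V$. Its elements are bounded pixelwise by $4/(\ell n)$, and its support function on $\mathcal V$ is $J$. Also $f_1^*=0$ on $\nabla^T\mathcal Z$, because $\langle\nabla^Tz,x\rangle\le J(x)$, with equality for constant $x$.

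Given $\bar p_{k-1}\in\nabla^T\mathcal Z$, let $\bar x_k$ minimize

$$\tau\sum_\Omega(x-x^*\log x)+J(x)-\langle\bar p_{k-1},x\rangle$$

over the positive $x\in\mathcal V$. A minimizer exists because the last two terms have a nonnegative sum. The optimality condition gives (8), with $\bar p_k\in\nabla^T\mathcal Z$ and $\langle\bar p_k,\bar x_k\rangle=J(\bar x_k)$.

On the set $S$ where $\bar x_k$ is maximal, we have $\bar p_k(S)=J(1_S)\ge\bar p_{k-1}(S)$. By (8), $\max\bar x_k\le b$. In the same way $\min\bar x_k\ge a$. This proves (a).

Since $\langle\bar p_k-\bar p_{k-1},\bar x_k\rangle\ge0$,

$$G(x^*,\bar p_k)-G(x^*,\bar p_{k-1})\le\langle\bar p_k-\bar p_{k-1},\bar x_k-x^*\rangle\le-\frac\tau b\|\bar x_k-x^*\|^2 .$$

The initial gap is $J(x^*)\le Cn$, and each step with $\|\bar x_k-x^*\|_\infty\ge\gamma/2$ lowers it by at least $c\tau n^2$. If $C_0$ is large enough, some $k\le k_0$ therefore has $\|\bar x_k-x^*\|_\infty<\gamma/2$. At that step every jump of $x^*$ has the same sign in $\bar x_k$, so $G(x^*,\bar p_k)=0$. The last display then forces all later iterates to equal $x^*$, which proves (b).

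For (c), describe $z\in\mathcal Z$ by its total fluxes through the cell sides. The conditions $z\in\mathcal Z$, $\nabla^Tz=\bar p_k$ bound each flux and prescribe the net flux of each cell. The coefficient matrix of this system depends only on the adjacency graph of the cells, for which there are finitely many possibilities.

Suppose that $z_j$ represents $\bar p_j$. By (8), the net fluxes at steps $j$ and $k$ differ by at most $Cn^2|t_k-t_j|$. Hoffman's error bound [21] states that the distance to a nonempty polyhedron is at most a matrix-dependent constant times the constraint violation. Hence $\bar p_k$ has a representative with

$$\|z_k-z_j\|_\infty\le Cn|t_k-t_j|.$$

Now $t_{k_0}-t_1\le C_0/n$, and $\bar p_k$ is constant for $k\ge k_0$. We can thus split the indices into at most $C$ intervals on which $\|z_k-z_j\|_\infty\le1/4$, where $j$ is the first index of the interval.

On a quadrant, each component of $z_j$ varies by at most $1$. Choose the signs so that $\sigma z_j\ge-1/2$ componentwise. Then $\sigma z_k\ge-3/4$, so $|\nabla x|-z_k\nabla x\ge\frac14(\sigma\nabla x)_-$ on each link of the quadrant. Summation proves (c). □

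Since $\|\bar p_k\|\le C$, parts (a) and (b) also give

$$J(x)\ge J(x^*)-C\|x-x^*\|\qquad(x\in\mathcal K).\tag{9}$$

## 3. Estimates for blurred Poisson data

For a pixel $i$ of a rectangle $[1,q_1]\times[1,q_2]$, let $d_\nu(i)=\min\{i_\nu,q_\nu+1-i_\nu\}$. In this section the rectangle is the quadrant containing $i$. The set $\Gamma=\{\min(d_1,d_2)\le2R\}$ consists of at most $C$ rows and columns.

**Lemma 3.** *For every image $u$ and every orientation $\sigma$,*

$$\|u\|^2\le C\big(\|Hu\|^2+\|u\|_\infty M^\sigma(u)\big).$$

*Proof.* Let $y$ be the vector of the summands of $M^\sigma(u)$, so that $\|y\|^2\le2\|u\|_\infty M^\sigma(u)$. Call a set $S$ *controlled* if $\|u1_S\|\le C(\|Hu\|+\|y\|)$. We must show that $\Omega$ is controlled.

Let $i\notin\Gamma$, and let $\sigma$ denote the signs of its quadrant. The value $Hu(i+R\sigma)$ is a convex combination of values of $u$ at pixels that can be reached from $i$ by moving in the directions $\sigma$. The same holds for $Hu(i-R\sigma)$ with the directions reversed. Thus

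$$Hu(i-R\sigma)-\tilde y(i)\le u(i)\le Hu(i+R\sigma)+\tilde y(i),$$

where $\tilde y(i)$ is the sum of $y$ over the links of $i+[-2R,2R]^2$. Hence $\Omega\setminus\Gamma$ is controlled.

Next, let $j^*$ be the largest second coordinate in the support of $h$, and put $h^\circ=h(\cdot,j^*)$. The row $Hu(\cdot,i_2+j^*)$ equals $h^\circ*u(\cdot,i_2)$ plus contributions from the rows $i_2+1,\dots,i_2+2R$.

Suppose that the parts of these $2R$ rows with $d_1>s$ are controlled. Then $h^\circ*u(\cdot,i_2)$ has norm at most $C(\|Hu\|+\|y\|)$ on $\{d_1>s+R\}$. The one-dimensional version of the last display, with $h^\circ$ normalized, now controls the part of row $i_2$ with $d_1>s+2R$.

The rows with $d_2\le2R$ form well-separated bands of $4R$ rows. Induction across each band, starting from $s=2R$, shows that $\{d_1>R'\}$ is controlled for $R'=2R+8R^2$. By symmetry, so is $\{d_2>R'\}$.

The remaining set $S$ is a bounded union of well-separated squares of side $2R'$. Convolution with $h$ is injective on finitely supported arrays, because a product of nonzero Laurent polynomials is nonzero. By finite dimensionality and translation invariance,

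$$\|u1_S\|\le C\|H(u1_S)\|\le C\big(\|Hu\|+\|u1_{\Omega\setminus S}\|\big).\qquad\square$$

We turn to the noise. Bernstein's inequality for Poisson variables, with a union bound over at most $n^4$ sets, shows that with probability at least $1-n^{-2}$

$$|\zeta(S)|\le C\big(\sqrt{L|S|/\rho}+L/\rho\big)\quad\text{for every rectangle }S\subseteq\Omega.\tag{10}$$

Let $\Pi$ denote averaging over the quadrants. The translates of the quadrant partition by $j\in[-R,R]^2$ have a common refinement into at most $C$ rectangles, which we call *tiles*. If $u$ is constant on quadrants, then $u$ and $Hu$ are constant on tiles. Set

$$A=L^3\rho^{-1/2},\qquad N^\sigma(u)=\|u\|+A+\sqrt n\,M^\sigma(u).$$

**Lemma 4.** *(a) For any finite family of images and any orientation,*

$$\sum_k\|u_k-\Pi u_k\|\le CL^2\Big(\Big\|\sum_ku_k\Big\|+\sqrt n\sum_kM^\sigma(u_k)\Big).$$

*(b) Assume (10), $\rho\ge1/n$ and $\|u\|_\infty\le C$. On each tile $T$, let*

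$$v(i)=F_T\big((u(i+j))_{j\in[-R,R]^2}\big),$$

*where $F_T(0)=0$ and $F_T$ is $C$-Lipschitz on the cube of radius $\|u\|_\infty$. Then $|\langle\zeta,v\rangle|\le CA\,N^\sigma(u)$ for every orientation $\sigma$.*

The proof is in Appendix A.

Write $\langle u,v\rangle_g=\sum_\Omega guv$, with associated seminorm $\|\cdot\|_g$. At low counts most of its weights vanish. Nevertheless, Lemma 4(b) with $v=(Hu)^2$ gives $a\|Hu\|^2\le\|Hu\|_g^2+CAN^\sigma(u)$. With Lemma 3 and Young's inequality, we obtain

$$\|u\|^2\le C\big(\|Hu\|_g^2+A^2+A\sqrt n\,M^\sigma(u)\big).\tag{11}$$

Consequently, under the same assumptions and for $\alpha$ constant on tiles,

$$|\langle\alpha\zeta,Hu\rangle|\le C\|\alpha\|_\infty A\,N^\sigma(u),\qquad N^\sigma(u)\le C\big(\|Hu\|_g+A+\sqrt n\,M^\sigma(u)\big).\tag{12}$$

## 4. Error of the inexact procedure for an overestimated parameter

Define

$$\Lambda=L^6\sqrt{n/\rho},\qquad\theta=\begin{cases}0&\text{if }b<2a,\\1-a/b&\text{otherwise.}\end{cases}$$

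**Theorem 1.** *There is a constant $c_0>0$ with the following property. Let $x^*$ be a block image and suppose that (10) holds. Then, for every $\beta>0$, every sequence satisfying (3)–(4), and every $K\ge2$ with $\Lambda\le\beta/K\le c_0n$,*

$$\|x_K-x^*\|^2\le CL\,\frac{(\beta/K)^2}{n}\,\min\{K,\ nK/\beta\}^{\theta}.\tag{13}$$

*Proof.* Take $c_0=1/(4C_0)$, so that $K\ge2k_0$. Put $t_*=1/\Lambda$. All indices below are at most $K$, so $t_k\le t_*$. Since $\Lambda\le n$,

$$t_*A=L^{-3}n^{-1/2},\qquad L^3A\le\sqrt n,\qquad\sum_kk\delta_k\le\frac A{\sqrt n}\le\min\Big\{1,\frac1{nt_*}\Big\}.\tag{14}$$

In particular $n\rho\ge L^{12}$, and (10) gives $g(\Gamma)\le Cn$.

*Step 1: comparison with the sequence of Lemma 2.* Define

$$e_k=x_k-\bar x_k,\qquad v_k=\frac1{\bar x_k}-\frac1{x_k},\qquad D_k=G(\bar x_k,p_k),\qquad E_k=G(x_k,\bar p_k),$$

$$u_k=\frac1m-\frac1{Hx_k},\qquad\bar u_k=\frac1{x^*}-\frac1{\bar x_k},\qquad w_k=\tau\sum_{j=1}^k(u_j-\bar u_j).$$

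For the orientation of Lemma 2(c), both $M^\sigma(e_k)$ and $M^\sigma(v_k)$ are at most $CE_k$.

We have $-f_0'(x_k)=H^T(\zeta/m-gu_k)$ and $\tau\sum_{j\le k}\bar u_j=-\bar p_k/x^*$. Summing (3) therefore gives

$$p_k-\bar p_k=-H^T(gw_k)+H^T(\alpha_k\zeta)+\omega_k+\sum_{j\le k}\eta_j,$$

where

$$\alpha_k=t_k/m+\bar p_k/x^*,\qquad\omega_k=H^T(m\bar p_k/x^*)-\bar p_k .$$

The image $\alpha_k$ is constant on tiles, with $\alpha_0=0$ and $\|\alpha_k-\alpha_{k-1}\|_\infty\le C\tau$. The image $\omega_k$ vanishes outside $\Gamma$ and is bounded by $C/n$.

By Lemma 1 and (14), for $y=e_k$ and for $y=b^2v_k$,

$$D_k+E_k+\langle w_k,Hy\rangle_g\le\langle\alpha_k\zeta,Hy\rangle+\langle\omega_k,y\rangle+CA/\sqrt n.\tag{15}$$

Take $y=e_k$. By (12) and (14), the first term on the right is at most

$$CL^{-3}\big(n^{-1/2}(\|He_k\|_g+A)+E_k\big).$$

By (11) and Young's inequality, the second is at most

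$$Cn^{-1/2}\|e_k\|\le Cn^{-1/2}(\|He_k\|_g+A)+E_k/4 .$$

Thus

$$D_k+\tfrac12E_k+\langle w_k,He_k\rangle_g\le Cn^{-1/2}\big(\|He_k\|_g+A\big).\tag{16}$$

*Step 2: the first $2k_0$ iterations.* We claim that

$$X:=\max_{k\le2k_0}\|w_k\|_g\le Cn^{-1/2}.\tag{17}$$

Suppose first that $k_0=1$. Write

$$w_k=w_{k-1}+\tau\frac{He_k}{Hx_k\,H\bar x_k}+\tau\psi_k,\qquad\psi_k=\frac1m-\frac1{H\bar x_k}-\bar u_k .$$

The image $\psi_k$ vanishes outside $\Gamma$, and (8) gives $\tau\|\bar x_k-x^*\|_\infty\le C/n$. Hence $\tau\|\psi_k\|_g\le Cn^{-1/2}$. Insert this in (16) and multiply by $\tau$. Since $\tau A\le n^{-1/2}$,

$$(\tau\|He_k\|_g)^2\le C\big(\|w_{k-1}\|_g+n^{-1/2}\big)\,\tau\|He_k\|_g+C/n .$$

It follows that $\|w_k\|_g\le C(\|w_{k-1}\|_g+n^{-1/2})$. Applying this for $k=1,2$ proves (17).

Now suppose that $k_0\ge2$, so that $t_{2k_0}\le C/n$. The number of steps may be arbitrarily large, and we use the reciprocal variable $v_k$. Put

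$$v_k'=v_k-\Pi v_k,\qquad N_k=\|v_k'\|+A+\sqrt nE_k,\qquad\chi_k=Hv_k-(u_k-\bar u_k).$$

With all indices at most $2k_0$, set

$$\mathcal E=\tau\sum_kE_k,\qquad X'=\tau\sum_k\|\chi_k\|_g,\qquad Z=\max_l\Big\|\tau\sum_{k\le l}v_k\Big\|+\frac An+\sqrt n\,\mathcal E .$$

Lemma 4(a), applied on each interval of Lemma 2(c), gives $\tau\sum_kN_k\le CL^2Z$.

We first bound $X'$. The image $\chi_k$ is bounded, and outside $\Gamma$ it equals $1/Hx_k-H(1/x_k)$. Both of these terms lie between the extreme values of $1/x_k$ on the window of the PSF. Hence $\chi_k^2\le C(1_\Gamma+o_k)$, where

$$o_k(i)=\sum_{j\in[-R,R]^2}|v_k'(i+j)-v_k'(i)|.$$

We have $J(x_k)=E_k+\langle\bar p_k,x_k\rangle\le E_k+Cn$, and so $\langle m,o_k\rangle\le CJ(v_k')\le C(E_k+n)$. Lemma 4(b) gives $|\langle\zeta,o_k\rangle|\le CAN_k$. Therefore $\|\chi_k\|_g^2\le C(n+AN_k)$, and by the Cauchy–Schwarz inequality

$$X'^2\le C(1+L^2AZ)/n .$$

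Next, take $y=b^2v_k$ in (15) and split $v_k=v_k'+\Pi v_k$ in the noise term. By (12) and $|\langle\omega_k,v_k\rangle|\le C$,

$$b^{-2}E_k+\langle w_k,Hv_k\rangle_g\le CAN_k/n+\langle r_k,v_k\rangle+C,\qquad r_k=\Pi H^T(\alpha_k\zeta).$$

A unit vector that is constant on quadrants is bounded by $C/n$, and $|\zeta(T)|\le CnA$ for every tile. It follows that $\|r_k-r_{k-1}\|\le C\tau A$. Summation by parts then gives $|\tau\sum_{k\le l}\langle r_k,v_k\rangle|\le CAZ/n$ for every $l\le2k_0$. In addition,

$$\tau\langle w_k,Hv_k\rangle_g\ge\tfrac12\|w_k\|_g^2-\tfrac12\|w_{k-1}\|_g^2-\tau X\|\chi_k\|_g .$$

Summing up to each $l\le2k_0$, we get $X^2+\mathcal E\le CXX'+C(1+L^2AZ)/n$. Together with the bound for $X'$ and (14), this yields

$$n\,(X^2+X'^2+\mathcal E)\le C\big(1+\sqrt nZ/L\big).$$

It remains to bound $Z$. Let $u=n\tau\sum v_k$, where the sum runs over consecutive indices within one interval of Lemma 2(c). Then

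$$\|u\|_\infty\le C,\qquad M^\sigma(u)\le Cn\mathcal E,\qquad\|Hu\|_g\le n(2X+X').$$

The second inequality in (12) gives $Z\le C(X+X'+A/n+\sqrt n\,\mathcal E)$. Hence $\sqrt nZ\le C(1+\sqrt nZ/L)$. For large $n$ this implies $\sqrt nZ\le C$, and (17) follows.

*Step 3: from a bound on $w_k$ to a bound on the last iterate.* For $k>k_0$ we have $e_k=x_k-x^*$ and $w_k-w_{k-1}=\tau u_k$. Put

$$s_k=\langle u_k,He_k\rangle_g,\qquad\xi_k=\langle\zeta/m,He_k\rangle .$$

Since $u_k=He_k/(m\,Hx_k)$, the quantity $s_k$ is comparable to both $\|He_k\|_g^2$ and $\|u_k\|_g^2$. By (12) and (5),

$$|\xi_k|\le CA\big(\sqrt{s_k}+A+\sqrt nE_k\big),\qquad D_k-D_{k-1}\le\tau(\xi_k-s_k)+C\delta_k,\tag{18}$$

where the second inequality requires $k\ge k_0+2$.

Let $l\ge2k_0$ and $B\ge n^{-1/2}$, and suppose that $\|w_k\|_g\le B$ for all $k\le l$. We claim that

$$s_l\le CB^2/t_l^2,\qquad D_l+E_l\le CB^2/t_l.\tag{19}$$

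Set $P=B/t_l$ and $l_0=\lfloor l/2\rfloor$. By (14), $A\le P$, $A\sqrt n\le1/t_l$ and $\sum_kk\delta_k\le t_lP^2$. For $l_0<k\le l$, inequalities (16) and (18) give

$$D_k+E_k\le CB(\sqrt{s_k}+P),\qquad|\xi_k|\le CP(\sqrt{s_k}+P).$$

It therefore suffices to prove that $s_l\le CP^2$.

From $\tau\|u_k\|_g\le2B$ we get $s_k\le CB^2/\tau^2$. This settles the case $l=2$, and in general it shows that $D_{l_0+1}\le CB^2/\tau$.

Let $l\ge3$ and $j=k-l_0\ge2$. By (18) and Young's inequality,

$$\begin{aligned}j(j+1)D_k-(j-1)jD_{k-1}&=j(j-1)(D_k-D_{k-1})+2jD_k\\&\le-\tfrac14j(j-1)\tau s_k+Cl^2\tau P^2+Clk\delta_k .\end{aligned}$$

Summation gives $\sum j(j-1)s_k\le Cl^3P^2$. Hence some $k'\in(l_0,l]$ satisfies $s_{k'}\le CP^2$.

To pass from $k'$ to $l$, observe that

$$f_0(x_k)-f_0(x^*)=-\xi_k+\sum_\Omega g\Big(\frac{He_k}m-\log\Big(1+\frac{He_k}m\Big)\Big).$$

For $l_0<k\le l$, this lies between $cs_k-CP^2$ and $C(s_k+P^2)$. By (6),

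$$f_0(x_l)\le f_0(x_{k'})+\frac C{t_l}\sum_kk\delta_k\le f_0(x_{k'})+CP^2 .$$

Thus $s_l\le CP^2$, which proves (19).

*Step 4: growth of $w_k$.* We adapt the energy argument for quadratic fidelities in [5]. Let $V_k=\frac12\|mw_k\|_g^2$ and $\kappa=b/a-1$. There is a constant $C_1$ such that, pixelwise,

$$-mw_k=\tau\sum_{j\le k}\Big(\frac m{Hx_j}-1\Big)-\frac{m\bar p_k}{x^*}\le\kappa(t_k+C_1/n).$$

Moreover, $m^2u_k=He_k-mu_kHe_k$ and $u_kHe_k\ge0$. For $k>2k_0$ it follows that

$$V_k-V_{k-1}\le\tau\langle w_k,m^2u_k\rangle_g\le\tau\langle w_k,He_k\rangle_g+\tau\kappa(t_k+C_1/n)s_k .$$

Put $\mu=1/(1-\theta)$. The definition of $\theta$ ensures that $\mu>\kappa$. Define

$$\lambda_k=\mu(t_{k+1}+C_1/n),\qquad\Phi_k=V_k+\lambda_kD_k .$$

For $k\ge2k_0$, $\lambda_k$ is comparable to $t_k$. By (17) and (19), $\Phi_{2k_0}\le C/n$. By (14) and (18),

$$\lambda_{k-1}|\xi_k|\le Cn^{-1/2}(\sqrt{s_k}+A)+E_k/2 .$$

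Combining these estimates with (16) and (18), we obtain for $k>2k_0$

$$\begin{aligned}\Phi_k-\Phi_{k-1}&\le\tau\Big[(\mu-1)D_k-\Big(1-\frac\kappa\mu\Big)\lambda_{k-1}s_k+Cn^{-1/2}(\sqrt{s_k}+A)\Big]+Ct_*\delta_k\\&\le\theta\Big(1-\frac{\lambda_{k-1}}{\lambda_k}\Big)\Phi_k+\frac C{nk}+Ct_*\delta_k .\end{aligned}$$

The second line uses Young's inequality and $A/\sqrt n\le1/(nt_k)$. Since $r^\theta\le1-\theta(1-r)$ for $0<r\le1$,

$$\lambda_k^{-\theta}\Phi_k\le\lambda_{k-1}^{-\theta}\Big(\Phi_{k-1}+\frac C{nk}+Ct_*\delta_k\Big).$$

Now $K/k_0\le\min\{K,nt_K\}\le\sqrt n$, so $\sum_{2k_0<k\le K}1/k\le L$. Also $t_*\sum\delta_k\le1/n$. Summing the last display and recalling (17), we find

$$\max_{k\le K}\|w_k\|_g^2\le B^2:=\frac{CL}n\min\{K,nt_K\}^\theta .$$

Finally, (11) and (19) with $l=K$ give

$$\|e_K\|^2\le C\big(s_K+A^2+A\sqrt nE_K\big)\le CB^2/t_K^2,$$

which is (13). □

**Corollary 1.** *Let $x^*$ be a block image and $C_2L^{12}/n\le\rho\le1$, for a suitable constant $C_2$. Run (3)–(4) with any $\beta\ge2\Lambda$, and stop at $K=\lfloor\beta/\Lambda\rfloor$. Then, with probability at least $1-n^{-2}$ and also in expectation,*

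$$\|x_K-x^*\|^2\le\frac{CL^{13}}\rho\,\min\{K,\sqrt{n\rho}\}^\theta.\tag{20}$$

*If $f_0$ is replaced by the shifted fidelity $\sum_\Omega\big(Hx-(g+b)\log(Hx+b)\big)$, then (20) holds with $\theta=0$ for all $0<a<b$.*

*Proof.* We have $\Lambda\le\beta/K\le\frac32\Lambda\le c_0n$, so Theorem 1 applies on the event (10). Outside this event the squared error is at most $(b-a)^2n^2$, which gives the bound in expectation.

The proof of Theorem 1 uses only two properties of the data, namely $g\ge0$ and (10). Both are preserved when $b$ is added to $g$, to $x^*$, to the iterates and to the two bounds. The ratio of the new bounds is $2b/(a+b)<2$. □

**Remark.** Shifted KL fidelities appear in [22]. The rate $1/\rho$ cannot be improved by any estimator. Indeed, the constant images $a$ and $a+c/(n\sqrt\rho)$ are at squared distance $c^2/\rho$, while the divergence between the laws of their data is at most $c^2/a$. Le Cam's two-point argument gives a minimax risk of at least $c'/\rho$. Thus (20) is minimax up to logarithms whenever $K$ is bounded or $\theta=0$.

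## 5. Lower bounds

In this section $x^*$ is a nonconstant block image with $x^*\ge a+\gamma$, and $f_0$ is the unshifted fidelity. In particular, $J(x^*)\ge\gamma\ell n$.

Both results use an image that fits each photon separately. Suppose that $g(\Omega)\le2bn^2$, and let $x^\sharp$ equal $b$ where $H^Tg>0$ and $a$ elsewhere. At most $C\rho n^2$ pixels have the value $b$, so $J(x^\sharp)\le C\rho n^2$. Since $Hx^\sharp=b$ wherever $g>0$, we have $f_0(x)-f_0(x^\sharp)\ge x(\Omega)-x^\sharp(\Omega)$ on $\mathcal K$. Also $x(\Omega)\ge(a+\gamma)n^2-n\|x-x^*\|$. Hence, for $x\in\mathcal K$ and $\lambda\ge0$,

$$f_0(x)\le f_0(x^\sharp)+\lambda J(x^\sharp)\quad\Longrightarrow\quad\|x-x^*\|\ge n\big(\gamma-C\rho(1+\lambda)\big).\tag{21}$$

### 5.1. The variational model with the optimal parameter

**Theorem 2.** *Let $x^*\ge a+\gamma$ be a nonconstant block image and $1/n\le\rho\le1$. With probability at least $1-2n^{-2}$, every minimizer $x$ of (1), for every $\beta\ge0$, satisfies*

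$$\|x-x^*\|^2\ge\frac c\rho\max\Big\{\sqrt{n\rho},\frac1\rho\Big\}\ge\frac{c\,n^{1/3}}\rho .$$

*Proof.* Assume (10), which implies $g(\Omega)\le2bn^2$, and write $e=x-x^*$. The claimed bound is at most $cn^2$. We may therefore assume that $\|e\|\le\gamma n/2$ and, by (9), that $J(x)\ge\gamma\ell n/2$.

The direction $-x1_{\{x>a\}}$ is feasible at $x$, and along it $J$ decreases at rate at least $J(x)$. Optimality gives

$$\beta J(x)\le\big\langle H^T(g/Hx)-1,\ x1_{\{x>a\}}\big\rangle\le g(\Omega)-x(\Omega)+a\,|\{x=a\}| .$$

Since $|\{x=a\}|\le\|e\|_1/\gamma$, the right side is at most $|\zeta(\Omega)|+Cn\|e\|$. This quantifies the loss of contrast:

$$\|e\|\ge c\beta-C\sqrt{L/\rho}.\tag{22}$$

Suppose that $\rho\le n^{-1/3}$. The hypothesis of (21) holds with $\lambda=\beta$, which forces $\beta\ge c/\rho$. Then (22) gives $\|e\|\ge c/\rho$, as required in this range.

Suppose now that $\rho\ge n^{-1/3}$. As in [12], we use fluctuations next to a jump. Put $q=\lceil\sqrt{n\rho}\,\rceil$, so that $q\rho\ge1$. Take a cell side across which $x^*$ jumps. In the adjacent line of pixels on the brighter side, choose at least $cn/q$ segments of length $q$, at mutual distances greater than $4R$.

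For such a segment $S$, put $\psi=H1_S$ and $\Xi=\langle\psi,\zeta/m\rangle$. The variable $\Xi$ is centered, its variance is comparable to $q/\rho$, and

$$\mathbb E\,\Xi^4\le C(q^2/\rho^2+q/\rho^3)\le Cq^2/\rho^2 .$$

Hölder's inequality gives $\mathbb E\,\Xi_-=\frac12\mathbb E|\Xi|\ge c\sqrt{q/\rho}$. Also $\mathbb E\|\psi g\|^2\le Cq/\rho$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both

$$\Xi\le-c_1\sqrt{q/\rho}\qquad\text{and}\qquad\|\psi g\|\le C\sqrt{q/\rho}.$$

Call such a segment *deficient*. These events are independent for different segments. Hence, with probability at least $1-e^{-c\sqrt n}$, at least $c\sqrt{n/\rho}$ segments are deficient.

If $\beta>\frac{c_1}4\sqrt{q/\rho}$, then (22) gives $\|e\|^2\ge c\sqrt{n/\rho}$, because $L=o(q)$. Otherwise, let $S$ be deficient and let $S^+$ be its $2R$-neighborhood. We show that $\|e1_{S^+}\|\ge c$.

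This is clear if $|e|\ge\gamma/2$ somewhere in $S^+$. If not, each pixel of $S$ is brighter in $x$ than its neighbor across the jump. The direction $-1_S$ is then feasible, and the derivative of $J$ along it is at most $-q+q+2=2$. By optimality,

$$-2\beta\le\langle\psi,g/Hx-1\rangle=\Xi+\langle\psi g,1/Hx-1/m\rangle\le\sqrt{q/\rho}\,\big(-c_1+C\|e1_{S^+}\|\big).$$

Thus $\|e1_{S^+}\|\ge c$. The sets $S^+$ are disjoint, so $\|e\|^2\ge c\sqrt{n/\rho}$. □

Under the assumptions of both Corollary 1 and Theorem 2, with probability at least $1-3n^{-2}$, the best solution of (1) has a squared error larger than that of $x_K$ by a factor of at least

$$c\,L^{-13}\max\{\sqrt{n\rho},1/\rho\}^{1-\theta}\ \ge\ c\,L^{-13}\,n^{(1-\theta)/3}.$$

This holds for every $\beta\ge2\Lambda$ in the Bregman iteration, even if the parameter in (1) is chosen with knowledge of $x^*$ and $g$.

### 5.2. The photon threshold

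**Theorem 3.** *Let $x^*\ge a+\gamma$ be a nonconstant block image and $\rho\le c_2/n$, for a sufficiently small constant $c_2$. With probability at least $\max\{1/2,\ 1-1/(b\rho n^2)\}$, every iterate of the exact scheme (2), for every $\beta>0$, satisfies $\|x_k-x^*\|^2\ge cn^2$.*

*Proof.* By the inequalities of Markov and Chebyshev, $g(\Omega)\le2bn^2$ with the stated probability. For $k\ge1$, sum (5) with $x=x^\sharp$ and use convexity and (6). This gives

$$f_0(x_k)\le f_0(x^\sharp)+J(x^\sharp)/t_k .$$

If $t_k\ge C_3\rho$ with $C_3$ large, then (21) yields $\|x_k-x^*\|\ge\gamma n/2$.

If $t_k<C_3\rho$, test the subgradient inequality for $p_k$ with the constant image $a$. Since $\|f_0'\|_1\le Cn^2$ on $\mathcal K$,

$$J(x_k)\le\langle p_k,x_k-a\rangle\le Ct_kn^2\le CC_3c_2n .$$

For small $c_2$ this is at most $J(x^*)/2$, and (9) gives $\|x_k-x^*\|\ge cn$. □

## 6. Conclusions

For block images and anisotropic TV, the contrast enhancement observed in [4] corresponds to a better rate of convergence. By (22), a parameter $\lambda$ between $\Lambda$ and $c_0n$ costs the variational model a squared error of order at least $\lambda^2$. By (13), the Bregman iteration with $\beta/K=\lambda$ pays only $\lambda^2/n$, up to a logarithm, when $K$ is bounded or $\theta=0$. It can therefore regularize strongly enough to suppress both the fluctuations along the jumps and the isolated photons.

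The results are asymptotic, and we have not optimized the constants or the powers of the logarithm. The proofs do not cover isotropic TV, curved edges, or a PSF whose width grows with $n$. We also do not know whether the factor with exponent $\theta$ is necessary for the unshifted fidelity when $b\ge2a$.

## Appendix A. Proof of Lemma 4

We first work on a single rectangle $Q=[1,q_1]\times[1,q_2]$ with a single pair of signs $\sigma$. The distances $d_1,d_2$ now refer to $Q$. On a link, they are defined as the smaller of their two endpoint values. Put

$$W_0(u)=\sum\frac{|u|}{\sqrt{d_1d_2}},\qquad W_1(u)=\sum\sqrt{\frac{d_1}{d_2}}\,|\nabla_1u|+\sum\sqrt{\frac{d_2}{d_1}}\,|\nabla_2u|,\qquad W=W_0+W_1 .$$

A second argument restricts the sums to a subset, and $u_S$ denotes the mean of $u$ on $S$.

*Weighted inequalities.* Use $|s|=\sigma_\nu s+2(\sigma_\nu s)_-$ in $W_1$, and sum the linear part by parts. The link weight $\sqrt{\min(i,q-i)}$ vanishes at $i=0$ and $i=q$, and its increment across pixel $i$ is at most $d(i)^{-1/2}$ in modulus. Since $\|(d_1d_2)^{-1/2}\|\le CL$, there is an image $r$, independent of $u$, such that

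$$W_1(u)\le\langle r,u\rangle+2\sqrt n\,M^\sigma(u),\qquad\|r\|\le CL,\qquad W_0(u)\le CL\|u\|.\tag{A.1}$$

In one dimension, telescoping from the midpoint $i_0=\lceil q/2\rceil$ gives

$$\sum_id(i)^{-1/2}|u(i)-u(i_0)|\le2\sum_{\rm links}\sqrt d\,|\nabla u| .$$

In two dimensions, use

$$|u(i,j)-u(i',j')|\le|u(i,j)-u(i',j)|+|u(i',j)-u(i',j')|,$$

and average over both points with the probability weights proportional to $(d_1d_2)^{-1/2}$. The one-dimensional inequality then yields

$$\min_{s\in\mathbb R}W_0(u-s)\le CW_1(u).\tag{A.2}$$

*Blocks.* Partition $[1,q_\nu]$ into the maximal dyadic intervals $I$ on which $d_\nu\ge2|I|-1$. Every singleton satisfies this condition. Let $I^+$ be $I$ extended by $|I|-1$ points on each side. By maximality, $|I|\le d_\nu\le7|I|$ on $I^+$. Hence there are at most $CL$ intervals, and their extensions lie in $[1,q_\nu]$ and have bounded overlap.

The products $P=I_1\times I_2$ are the blocks of generation zero. Each later generation is obtained by halving every side of length greater than one, so there are at most $CL$ generations. For a block $B$ with sides $l_1,l_2$, let $B^+$ be the product of its extended sides.

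If $l_1\ge2$, then $l_1/l_2\le|I_1|/|I_2|$. If $l_1=1$, then $B^+$ contains no link in the first direction. The same holds with the directions exchanged. For $S=B$ and for $S=B^+$, telescoping along rows and columns therefore gives

$$\sum_S|u-u_S|\le3l_1\sum_S|\nabla_1u|+3l_2\sum_S|\nabla_2u|\le C\sqrt{|B|}\,W_1(u;S).\tag{A.3}$$

For $i\in B$, consider the two rectangles $S_\pm=i\pm\big(\sigma_1[0,l_1)\times\sigma_2[0,l_2)\big)$. They lie in $B^+$ and contain $|B|$ pixels each. Following monotone paths from $i$, we get

$$u_{S_-}-M^\sigma(u;B^+)\le u(i)\le u_{S_+}+M^\sigma(u;B^+).$$

Comparing both means with $u_{B^+}$ by (A.3) gives

$$\operatorname{osc}_Bu\le C|B|^{-1/2}W_1(u;B^+)+2M^\sigma(u;B^+).\tag{A.4}$$

Finally, let $v^{[j]}$ be obtained by averaging $v$ over the blocks of generation $j$ in $P$. Suppose that $|y(B)|\le\sqrt{|B|}$ for all blocks in $P$ up to that generation. Expand $v^{[j]}$ as $v_P$ plus the differences of successive generations. When paired with $y$, the mean contributes at most $CW_0(v;P)$. By (A.3), each difference contributes at most $CW_1(v;P)$. Thus

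$$\Big|\sum_Py\,v^{[j]}\Big|\le CL\,W(v;P).\tag{A.5}$$

*Proof of (a).* Every unit vector $y$ satisfies the hypothesis of (A.5) down to single pixels. Hence $\|v\|\le CL\,W(v)$ on $Q$. By (A.2) and (A.1),

$$\|u-u_Q\|\le CL\,W_1(u)\le CL\big(\langle r,u\rangle+2\sqrt n\,M^\sigma(u)\big).$$

Sum over the family $u_k$, using the linearity of $\langle r,\cdot\rangle$, and then over the quadrants.

*Proof of (b).* Let $Q$ be a tile. Since $|\zeta|\le\zeta+2m$, inequality (10) gives, for every block $B$,

$$|\zeta(B)|\le CL\sqrt{|B|/\rho}\quad\text{if }|B|\ge1/\rho,\qquad\sum_B|\zeta|\le CL/\rho\quad\text{if }|B|\le4/\rho .$$

The rectangles $P$ with $|P|<1/\rho$ therefore contribute at most $CL^3\|v\|_\infty/\rho$ to $|\sum_Q\zeta v|$.

In every other $P$, stop at the last generation whose blocks have at least $1/\rho$ pixels. These terminal blocks have at most $4/\rho$ pixels. Apply (A.5) to the averages of $v$ over them, and bound the remainder by the oscillation. This gives

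$$\Big|\sum_Q\zeta v\Big|\le\frac{CL^2}{\sqrt\rho}\,W(v)+\frac{CL}\rho\sum_{B\ \rm terminal}\operatorname{osc}_Bv+\frac{CL^3}\rho\|v\|_\infty .$$

Because $F_Q$ is Lipschitz and vanishes at zero, each of $W(v)$, $\operatorname{osc}_Bv$ and $\|v\|_\infty$ is at most $C$ times the sum of the same quantity over the translates $u(\cdot+j)$. Each $Q+j$ lies in one quadrant, so (A.1) and (A.4) apply to these translates. The extended terminal blocks have bounded overlap. Hence

$$\Big|\sum_Q\zeta v\Big|\le\frac{CL^2}{\sqrt\rho}\big(L\|u\|+\sqrt n\,M^\sigma(u)\big)+\frac{CL}\rho M^\sigma(u)+\frac{CL^3}\rho\le CA\,N^\sigma(u),$$

where the last step uses $\rho^{-1/2}\le\sqrt n$. Summing over the tiles completes the proof. □
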